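# PREFERRING STABILITY

Claude

*Autonomous unpublished manuscript*

### How Much of a Theory's Track Record Does Induction Need?

**Abstract**

An agent predicts binary outcomes by following one theory at a time from a list ordered by simplicity. She chooses deterministically, from past performance, before hearing the current forecasts. One of the $r$ simplest theories always names a most likely outcome, but the noise is otherwise arbitrary. Suppose each choice may use the theories' cumulative numbers of hits at $k$ prespecified dates. We show that the minimax expected regret over $n$ periods, with the worst case taken over processes and lists, is $\min\{n,\,r\sqrt{n/\min(k,r)}\}$ up to a factor $O(\sqrt{\log n})$. The factor is constant when $k=1$ and when the whole record is available. Thus any trade-off between current fit and simplicity needs order $r^2$ periods to learn, while order $r$ periods suffice for a rule that also attends to stability. If the rank of the simplest adequate theory may grow like $n^\alpha$, with $1/2<\alpha<1$, the difference can be between a long-run payoff of zero and a long-run payoff of one.

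**Contents:** 1 Introduction. 2 The Model. 3 The Value of the Record. 4 The Long Run. 5 Discussion. 6 Appendix: Proofs.

## 1 Introduction

Theories are usually judged by two numbers, one for fit and one for complexity. The familiar model selection criteria differ in how they combine the two (see Gilboa and Schmeidler [9] for an axiomatic treatment). They agree that it does not matter when a theory made its errors.

Gilboa and Samuelson [7, 8] found a reason for doubt. In their "learner's nightmare" [7, Example 4], simple theories take turns being wrong. Each fails while in use and repairs its record while idle. They responded by adding a third criterion, stability. Their example, however, defeats one particular rule. Would a better combination of fit and simplicity make stability superfluous? If not, what is stability worth, and how much of the record does it require?

### 1.1 Totals Conceal Evidence

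**Example 1:** Fiona and Stella each follow one of a thousand advisers. A million days have passed, many of them toss-ups, so luck alone can separate two advisers by a thousand correct calls. The adviser they both follow now misses fifty calls in a row, all of which his rivals get right.

Stella replaces him. An adviser who always names a most likely outcome misses fifty given calls with probability at most $2^{-50}$. Fiona looks only at totals, and sees a difference well within the range of luck. If she needs a thousand misses to give up on an adviser, then a thousand advisers can mislead her for another million days. ■

Fiona might hope to do better with a cleverer use of the totals. She could rotate among advisers, vary her standards with the date, or let her choice depend on the last digits of the scores. We show that no deterministic device of this kind improves the order of her worst-case loss.

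Several literatures are nearby. A deterministic agent who imitates a single expert can be deceived forever when no expert is reliable (Schurz [15]), while voting and private randomization offer strong guarantees (Cesa-Bianchi and Lugosi [3]). Our assumption that one theory is always conditionally optimal resembles that of stochastically constrained bandits (Zimmert and Seldin [16]). There the learner randomizes and sees one payoff. Here she is deterministic and sees them all. De Farias and Megiddo [4] evaluate experts by their performance while in use, and Giacomini and Rossi [6] compare forecasters through the time path of their relative performance.

Poland and Hutter [13] bound the errors of penalized likelihood when some theory states the true probabilities, and Li, Mao, Teng and Yang [10] study its approximate versions. Lu [12] characterizes the classes of deterministic laws that can be learned with a bounded number of errors for each law. To our knowledge, earlier work gives neither a lower bound separating all rules based on current fit from rules based on the record, nor a trade-off between regret and access to the record.

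### 1.2 Results

Call a theory *sound* if it always names a most likely outcome. It need not say how likely that outcome is. Throughout, the agent chooses one theory deterministically, before hearing the current forecasts.

Section 3 supposes that one of the first $r$ theories is sound. It determines the best guarantee on expected regret over $n$ periods, across all processes and lists:

| The agent consults | Order of minimax regret (capped at $n$) |
|---|---|
| current scores | $r\sqrt n$ |
| scores at $k\le r$ prespecified dates | $r\sqrt{n/k}$, up to a factor $\sqrt{\log n}$ |
| the whole record | $\sqrt{rn}$ |

The main work is the lower bound, which applies to arbitrary functions of the scores consulted and of the history of outcomes.

Section 4 turns to long-run average payoffs and allows worlds for which no theory is sound forever. Suppose the simplest theory that is sound for the first $n$ periods has rank $O(n^\alpha)$, and the agent consults $O(n^\beta)$ dates, where $0\le\beta\le1$. If $\alpha<(1+\beta)/2$, she can do as well as someone who knows the process. If $\alpha>(1+\beta)/2$, every such rule earns zero in some environment in which the attainable payoff is one.

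### 1.3 Implications

In a deterministic world, the simplest unrefuted theory makes fewer than $r$ errors, and current fit is all one needs to find it. Noise changes this, even when it is confined to a vanishing fraction of periods. Luck can then hide in the totals a failure that is evident in the record.

This gives stability a justification that does not depend on the defects of a particular rule. Simplicity determines how many rivals precede a sound theory. Attention to stability reduces the cost of disposing of each of them.

## 2 The Model

### 2.1 The Environment

**Observations.** In each period $s=1,2,\dots$ an outcome $y_s\in\{0,1\}$ is realized. The history before period $s$ is $h_s=(y_1,\dots,y_{s-1})$, and $H$ is the set of histories. A *process* is any function $d:H\to[0,1]$, where $d(h_s)$ is the probability that $y_s=1$.

**Theories.** A *theory* is a function $t:H\to\{0,1\}$. The theories form a list $t_1,t_2,\dots$, with simpler theories first. An *environment* consists of a process and a list. Let $z_{j,s}=1$ if $t_j(h_s)=y_s$ and $z_{j,s}=0$ otherwise. The *score* of $t_j$ at date $a$ is
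$$S_j(a)=\sum_{s\le a}z_{j,s}.$$

**Payoffs.** Let $p_{j,s}$ be the probability, given $h_s$, that $t_j$ is right in period $s$. The best attainable probability is $p^*_s=\max\{d(h_s),1-d(h_s)\}$. An agent who follows $t_{J_s}$ receives $p_{J_s,s}$. Her regret and that of theory $j$ are
$$R_n=\sum_{s\le n}(p_s^*-p_{J_s,s}),\qquad R^j_n=\sum_{s\le n}(p_s^*-p_{j,s}).$$

Theory $j$ is *sound through $n$* if $R_n^j=0$ with probability one. We write $\kappa(n)$ for the least such $j$. Error rates may depend on the history in any way, and their averages need not converge (compare [7, Remark 1]).

### 2.2 Rules

A *rule* specifies, for each period $s$, a set of dates $A_s\subset\{1,\dots,s-1\}$ and a choice
$$J_s=f_s\big(h_s,\ (S_j(a))_{j\ge1,\ a\in A_s}\big).$$
The sets $A_s$ and the functions $f_s$ are arbitrary, but they are fixed before the environment. A *$k$-date rule* has $|A_s|\le k$ for all $s$. Taking every past date gives the agent the whole record.

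A *fit rule* consults only the current scores $S_j(s-1)$. If each theory is assigned a common error rate $\varepsilon$, as in [7, Section 4], its likelihood is
$$(1-\varepsilon)^{S_j(s-1)}\,\varepsilon^{\,s-1-S_j(s-1)}.$$
Hence every criterion that combines this likelihood with complexity and sample size, and breaks ties by rank, is a fit rule. Choosing by performance in a rolling window is a two-date rule. Comparing performance across $k$ prespecified consecutive subsamples is a $k$-date rule.

**Example 2:** Given a rule, define its *nightmare list* by letting $t_j$ predict 0 when the rule selects $j$, and 1 otherwise. This is a valid recursion, since the selection depends only on the past. If $d\equiv1$, the agent is always wrong, and every theory she has not yet tried is sound.

The stability relation of [7, Section 4.3] retains a theory until its overall hit rate falls below a fixed $\gamma<1$. On its nightmare list, the dates at which it changes theories grow geometrically. It is therefore always wrong although $\kappa(n)=O(\log n)$. We will need a more demanding notion of stability. ■

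## 3 The Value of the Record

Define
$$\Phi(n,r,k)=\min\left\{n,\ r\sqrt{\frac{n}{\min(k,r)}}\right\}.$$
The letter $c$ denotes absolute constants.

### 3.1 A Limit on Every Rule

**Proposition 1** *Let $n,k\ge1$ and $r\ge2$. For every $k$-date rule there is an environment in which one of $t_1,\dots,t_r$ is sound at all dates and*
$$\mathbb E R_n\ \ge\ \Phi(n,r,k)/256.$$

The difficulty is that a sound theory cannot take part in the nightmare. When its turn comes and the outcome is certain, it must be right. Its score then differs from what the nightmare prescribes, and a cunning rule could exploit a difference of a single point.

The proof lets the sound theory dispose of the evidence. Some periods are fair coin tosses, in which either forecast is optimal. Whenever the sound theory is ahead of its prescribed score, it bets against the other theories on the tosses until the surplus is gone. A surplus of one survives $g$ tosses with probability of order $g^{-1/2}$. So the sound theory can absorb a number of turns of order $\sqrt n$ and still, at a given date, probably have *exactly* the prescribed score. With $r$ theories sharing the turns, the agent makes order $r\sqrt n$ errors. Consulting $k$ dates requires the disguise to hold at all of them, which costs a factor $\sqrt k$.

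The device is a reflection coupling (Lindvall [11]). It reverses the mimicry of Foster and Young [5], in which gambles make an unskilled manager look skilled.

### 3.2 The Stability Relation

The bound is nearly attained by an agent who chooses the simplest theory that has had no conspicuously bad spell.

Fix a horizon $n\ge2$ and $k\le n$. Let $\ell=\lceil n/k\rceil$ and $\lambda=\sqrt{8\ln n}$. Call the multiples of $\ell$, including 0, *checkpoints*. Let $s^+$ be the first checkpoint that is at least $s$. The gap of theory $j$ over the interval $(a,b]$ is
$$G_j(a,b)=\max_{i\le n}\,[S_i(b)-S_i(a)]-[S_j(b)-S_j(a)].$$
In period $s$, theory $j\le n$ is

- *dismissed* if $G_j(a,b)>\lambda\sqrt{b-a}$ for some checkpoints $a<b<s$;
- *suspended* if $G_j(a,s-1)>3\lambda\sqrt{s^+-a}$ for some checkpoint $a<s$.

The *stability relation* selects the simplest $j\le n$ that is neither dismissed nor suspended, and selects $t_1$ if there is none. Over the horizon it consults at most $k-1$ positive checkpoints and the current scores, so it is a $k$-date rule. It does not depend on $r$.

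**Proposition 2** *If $t_r$ is sound through $n$, the stability relation gives*
$$\mathbb ER_n\le c\,\sqrt{\ln n}\ \Phi(n,r,k).$$

Up to the logarithm, the value of additional dates is thus exhausted when there is about one for each rival of the sound theory.

### 3.3 The Two Extremes

For current scores and for the whole record, the logarithm can be removed by rules that know neither $r$ nor $n$.

**Penalized fit.** In period $s$, choose the least maximizer of $S_j(s-1)-\sqrt s\,\ln j$.

**Tenure.** This rule judges a theory by its performance since it was last adopted. Fix weights $w_j>0$ with $\sum_jw_j\le1$. *Epoch* $e\ge0$ consists of the $N=2^e$ periods $2^e,\dots,2^{e+1}-1$. The rule starts afresh in each epoch.

After period $s$ the agent computes a benchmark $\bar z_s$. It is the average of the hits $z_{j,s}$, with weights proportional to
$$\frac1{j(j+1)}\exp\left(\frac{S_j(s-1)-S_j(2^e-1)}{\sqrt N}\right).\tag{1}$$
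She proceeds in rounds $i=0,1,2,\dots$. In round $i$ she adopts $t_1,\dots,t_{4^i}$ in turn. She abandons $t_j$ as soon as the sum of $\bar z_s-z_{j,s}$ over its current tenure exceeds
$$\rho_i\left(4^{-i}+w_j+\frac LN\right),\qquad \rho_i=2^i\sqrt N,\tag{2}$$
where $L$ is the length of that tenure so far.

**Proposition 3** *The following hold for all $r$ and $n$.*

*[3.1] If $t_r$ is sound through $n$, the penalized fit rule gives $\mathbb ER_n\le c\,r\sqrt n$.*

*[3.2] In every environment, the tenure rule gives*
$$\mathbb ER_n\ \le\ 100\sqrt{rn}+\frac{17}{w_r}\,\mathbb ER^r_n .$$
*In particular, $\mathbb ER_n\le100\sqrt{rn}$ if $t_r$ is sound through $n$.*

By Proposition 1, both rates are optimal. Guaranteeing a small fixed average regret takes order $r^2$ periods with the best fit rule, and order $r$ periods with the best rule that uses the record.

Part [3.2] does not require any theory to be sound, and its second term is also of the best possible form. In Example 2 we have $R_n=n=\sum_jR^j_n$. A rule guaranteeing $\mathbb ER_n\le C_r\,\mathbb ER^r_n+o(n)$ for every $r$ must therefore have $\sum_r1/C_r\le1$.

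## 4 The Long Run

If some theory is sound forever, both rules of Section 3.3 have vanishing average regret. But the world need not be on the agent's list. She may need ever more complex theories as time passes, so that $\kappa(n)$ grows. The speed of learning then determines whether she learns at all.

**Proposition 4** *Let $\alpha>0$ and $\beta\in[0,1]$.*

*[4.1] If $\alpha<(1+\beta)/2$, there is a rule with $|A_s|=O(s^\beta)$ for which $R_n/n\to0$ almost surely in every environment with $\kappa(n)=O(n^\alpha)$. For $\alpha<1/2$ the penalized fit rule has this convergence property, and for $\alpha<1$ the tenure rule has it.*

*[4.2] If $\alpha>(1+\beta)/2$, then for every rule with $|A_s|=O(s^\beta)$ there is an environment with $\kappa(n)=O(n^\alpha)$ in which, almost surely,*
$$\frac1n\sum_{s\le n}p^*_s\to1\qquad\text{and}\qquad\frac1n\sum_{s\le n}p_{J_s,s}\to0 .$$

Take $\beta=0$ and $1/2<\alpha<1$. Every fit rule, and every rule that consults a bounded number of dates, has an environment in which its long-run payoff is zero. In that same environment, with the same theories in the same order, the tenure rule earns one.

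## 5 Discussion

### 5.1 Voting and Lotteries

The lower bounds depend on the agent committing to a predictable choice. An agent who privately draws a theory with the weights (1) has expected regret $O(\sqrt n\,\ln(r+1))$ when $t_r$ is sound, by inequality (7) below. An agent who hears every forecast and follows the weighted majority has at most twice that regret, since at least half the weight shares each of her forecasts.

Small committees do not give this protection. Suppose the rule names at most $m$ theories, and the agent follows any one of them, chosen by vote or by lottery. Proposition 1 then holds with $\lfloor r/m\rfloor$ in place of $r$ in the bound, provided this number is at least 2. In its proof one makes the whole committee the target, which multiplies the expected number of turns per theory by at most $m$.

### 5.2 Theories That Describe the Noise

Suppose instead that theories state probabilities, and that $t_r$ states the true ones. Poland and Hutter [13, Corollary 13] show that maximizing $w_j$ times the likelihood gives total expected squared error at most $21/w_r$. By the Cauchy–Schwarz inequality, expected regret is then $O(\sqrt{n/w_r})$. With $w_r$ of order $1/(r\ln^2(r+1))$, current likelihood comes within a logarithm of $\sqrt{rn}$.

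Our case for stability therefore concerns theories that say what to expect without saying correctly how confident to be.

### 5.3 Scope

Our lower bounds are worst-case statements. As in the original nightmare, the list is built with the rule in mind. The bounds show that scores at a few prespecified dates are insufficient. They do not show that stability is the only useful information in the record.

We have not closed the factor $\sqrt{\ln n}$ for intermediate $k$, and Proposition 4 leaves open the boundary $\alpha=(1+\beta)/2$.

## 6 Appendix: Proofs

We use three standard inequalities. Let $W$ be a martingale with $W_0=0$ whose increments, given the past, lie in an interval of length 2. Then for $x\ge0$ and $b,\epsilon>0$,
$$\Pr\Big(\max_{s\le n}W_s\ge x\Big)\le \exp\Big(-\frac{x^2}{2n}\Big),\qquad \Big\|\max_{0\le s\le n}W_s\Big\|_2\le2\sqrt n,\tag{3}$$
$$\Pr(W_s\ge b+\epsilon s\text{ for some }s)\le \exp(-2b\epsilon).\tag{4}$$
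The inequalities (3) are those of Azuma–Hoeffding and Doob. Inequality (4) is Ville's inequality for the supermartingale $\exp(2\epsilon W_s-2\epsilon^2s)$; see Robbins [14] for tests of this kind.

### The disguise

Fix a rule. Divide the periods into *tosses*, in which $d=1/2$, and *tests*, in which $d=1$. Let $g(u,b)$ be the number of tosses in $(u,b]$. Fix a finite or infinite sequence of disjoint, nonempty, finite sets of ranks $B_0,B_1,\dots$, with deadlines $n_0<n_1<\cdots$.

Given $I=(I_e)$ with $I_e\in B_e$, we construct a list. After a history of probability zero, all theories predict 1. Along the other histories we define, by induction on the period, a *target* $J^*_s$ for each test $s$ and two kinds of forecasts.

- The *nominal* forecast of $j$ is 0 in a test with $J^*_s=j$, and is 1 in every other period.
- For $j\in B_e$ there is also a *disguised* forecast. Let $D_j(s)$ be the score of the disguised forecasts minus that of the nominal forecasts at date $s$. Up to period $n_e$, the disguised forecast is 1 in every test. In a toss $s\le n_e$ it is 0 if $D_j(s-1)>0$, and 1 otherwise. After $n_e$ it equals the nominal forecast.
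- The target $J_s^*$ is the choice the rule would make in period $s$ if each $I_e$ with $n_e<s$ had made its disguised forecasts, and every other theory had made its nominal forecasts.

In the actual list, each $t_{I_e}$ makes its disguised forecasts and all other theories make their nominal forecasts. Then $t_{I_e}$ is sound through $n_e$.

For a test $s$, let $\mathcal X_s$ be the event that $D_{I_e}(a)>0$ for some $e$ with $n_e\ge s$ and some $a\in A_s\cup\{s\}$.

**Lemma 1** *Let $s$ be a test, with $n_e\ge s$ for some $e$. Outside $\mathcal X_s$, the agent is wrong in period $s$. If the $I_e$ are uniform on the $B_e$, independently of each other and of the outcomes, then*
$$\Pr(\mathcal X_s)\ \le\ \frac1{\min\{|B_e|:n_e\ge s\}}\ \sum_{\text{tests }u\le s}\frac1{\sqrt{1+g(u,\bar u)}},$$
*where $\bar u$ is the least element of $A_s\cup\{s\}$ that is at least $u$.*

**Proof.** Up to its deadline, $D_j$ evolves as follows. In a test it rises by one if $j$ is the target, and is otherwise unchanged. In a toss it stays at zero if it is at zero, and otherwise changes by $1-2y_s=\pm1$. In particular $D_j\ge0$.

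Outside $\mathcal X_s$, the actual scores at the dates in $A_s$ equal those used to define $J_s^*$, so $J_s=J_s^*$. The target is not an $I_e$ with $n_e\ge s$, since that would give $D_{I_e}(s)\ge1$. It therefore makes its nominal forecast 0, which is wrong.

To bound the probability, let $X$ be a simple symmetric random walk from 0. Let $\varphi_g(x)$ be the probability that $x+X$ is positive at all times $0,\dots,g$. By the reflection principle,
$$\varphi_g(x)=\Pr(-x<X_g\le x)$$
for integers $x\ge0$. Since $-x$ and $x+1$ have opposite parity,
$$\varphi_g(x+1)-\varphi_g(x)\le2^{-g}\binom g{\lfloor g/2\rfloor}\le\frac1{\sqrt{1+g}}.\tag{5}$$

Take $j\in B_e$ with $n_e\ge s$, and consecutive elements $a<b$ of $\{0\}\cup A_s\cup\{s\}$. For $a\le u\le b$ put $Y_u=\varphi_{g(u,b)}(D_j(u))$. Across a toss, the conditional expected change in $Y$ is zero. Across a test $u$, (5) shows that $Y$ rises by at most $\mathbf 1\{J^*_u=j\}/\sqrt{1+g(u,b)}$. Also $Y_a=0$ when $D_j(a)=0$, and $Y_b=\mathbf 1\{D_j(b)>0\}$. Hence
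$$\Pr\big(D_j(a)=0,\ D_j(b)>0\big)\le\sum_{\text{tests }u\in(a,b]}\frac{\Pr(J^*_u=j)}{\sqrt{1+g(u,b)}}.$$
Since $D_j(0)=0$, adding over consecutive pairs gives
$$\Pr\big(D_j(a)>0\text{ for some }a\in A_s\cup\{s\}\big)\le\sum_{\text{tests }u\le s}\frac{\Pr(J^*_u=j)}{\sqrt{1+g(u,\bar u)}}.\tag{6}$$

Through period $s$, the targets and all the $D_j$ are functions of the outcomes and of those $I_{e'}$ with $n_{e'}<s$. They are therefore independent of each $I_e$ with $n_e\ge s$. So $\Pr(\mathcal X_s)$ is at most the sum, over such $e$, of the average of (6) over $j\in B_e$. The sets $B_e$ are disjoint and $\sum_j\Pr(J_u^*=j)=1$, which gives the bound. ■

### Proof of Proposition 1

Write $\Phi=\Phi(n,r,k)$.

*Step 1: a bound for all rules.* This step adapts the change-of-measure argument for bandits of Auer et al. [2]. Use the rule's nightmare list, and let $\Delta=\frac18\min\{1,\sqrt{r/n}\}$. Let $N_j$ count the periods $s\le n$ with $J_s=j$. Under the process $d_0\equiv\frac12+\Delta$, some $i\le r$ has $\mathbb E_0N_i\le n/r$.

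Let $d_i$ equal $\frac12$ at histories where the rule selects $i$, and $\frac12+\Delta$ elsewhere. Under $d_i$, theory $i$ is sound at all dates, and $R_n=2\Delta(n-N_i)$. By the chain rule, the relative entropy of the law of the first $n$ outcomes under $d_0$ with respect to that under $d_i$ is at most
$$4\Delta^2\,\mathbb E_0N_i\le1/16.$$
By Pinsker's inequality the two laws are within $1/4$ in total variation. Thus $\mathbb E_iN_i\le n/2+n/4$, and
$$\mathbb E_iR_n\ge\frac{\Delta n}2=\frac{\min\{n,\sqrt{rn}\}}{16}.$$
This proves the proposition if $r<4k$, since then $\Phi\le2\min\{n,\sqrt{rn}\}$. It also proves it if $\Phi<16$.

*Step 2: $r\ge4k$ and $\Phi\ge16$.* Put $M=\lfloor\Phi/16\rfloor\ge\Phi/32$ and $g=\lfloor n/M\rfloor-1$. Since $n/M\ge16$, we have $g\ge n/(2M)$. Let the tests be the periods $g+1,\,2(g+1),\dots,M(g+1)$, and let all other periods be tosses. Apply the construction with the single set $B_0=\{1,\dots,r\}$ and deadline $n$. There are no tests after $n$, so $t_{I_0}$ is sound at all dates.

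Fix a test $s$. The dates in $A_s\cup\{s\}$ divide $(0,s]$ into at most $k+1\le2k$ intervals. An interval containing $M'$ tests contributes at most
$$1+\sum_{v=1}^{M'-1}(vg)^{-1/2}\le1+2\sqrt{M'/g}$$
to the sum in Lemma 1. Moreover $2kM/g\le4kM^2/n\le r^2/64$. By the Cauchy–Schwarz inequality,
$$\Pr(\mathcal X_s)\le\frac{2k+2\sqrt{2kM/g}}r\le\frac12+\frac14.$$
Each test at which the agent is wrong adds 1 to her regret. Averaged over $I_0$, expected regret is thus at least $M/4\ge\Phi/128$. Some value of $I_0$ gives at least this much. ■

### Proof of Proposition 2

Since $R_n\le n$, and $\Phi=n$ when $r>n$, it suffices to prove the bound $c\sqrt{\ln n}\ r\sqrt{n/\min(k,r)}$ for $r\le n$. Because $t_r$ is sound,
$$W^j_s=S_j(s)-S_r(s)+R^j_s\qquad(s\le n)$$
is a martingale to which (3) applies. Consider the event that
$$|W^j_b-W^j_a|\le\lambda\sqrt{b-a}\quad\text{for all }j\le n\text{ and }0\le a<b\le n.$$
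It fails with probability at most $2n^3\exp(-\lambda^2/2)=2/n$, and its failure contributes at most 2 to $\mathbb ER_n$. We work on this event.

Each $R^j$ is nondecreasing. Hence no theory $j\le n$ gains more than $\lambda\sqrt{b-a}$ on $t_r$ over any interval $(a,b]$. So $t_r$ is never dismissed or suspended, and only theories $j\le r$ are used.

*Suspension leads to dismissal.* Suppose $j$ is suspended in period $s$ because of checkpoint $a$, and $s^+\le n$. Over $(a,s-1]$, theory $r$ outscores $j$ by
$$G_j(a,s-1)-G_r(a,s-1)>2\lambda\sqrt{s^+-a}.$$
Over $(s-1,s^+]$, theory $j$ recovers at most $\lambda\sqrt{s^+-a}$. Therefore $G_j(a,s^+)>\lambda\sqrt{s^+-a}$, and $j$ is dismissed in every period after $s^+$.

*Counting.* Call the intervals between consecutive checkpoints *terms*. At most $k$ terms meet the horizon. By the preceding paragraph, once a theory is used in some term, no simpler theory is used in a later term. For each theory $j$ that is used, let $m_j$ be the number of terms from its first use to its last, inclusive. Then $\sum_j(m_j-1)\le k$, so $\sum_jm_j\le k+r$.

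Let $a$ be the checkpoint opening the first term in which $j$ is used, and let $s$ be the period of its last use. Then $s^+-a=m_j\ell$. Since $j$ is not suspended in period $s$,
$$R^j_s-R^j_a\le1+G_j(a,s-1)+(W^j_{s-1}-W^j_a)\le1+4\lambda\sqrt{m_j\ell}.$$
This bounds the agent's regret in the periods in which she uses $j$. Summing, and using $\ell\le2n/k$, we obtain
$$R_n\le r+4\lambda\sqrt{\ell r(k+r)}\le(1+8\lambda)\,r\sqrt{n/\min(k,r)}.\qquad■$$

### Proof of Proposition 3.1

A maximizer exists, because scores are bounded and $\ln j\to\infty$. Define $W^j$ as in the preceding proof. If $j$ is chosen in period $s\le n$, comparison with $t_r$ gives
$$0\le R^j_{s-1}\le W^j_{s-1}-\sqrt s\,\ln(j/r).$$
The regret $U_j$ incurred while using $j$ is at most $1+R^j_{s-1}$, where $s$ is the last such period. Also $U_r=0$.

For $j<r$, (3) gives $\mathbb EU_j\le1+2\sqrt n+\sqrt n\ln(r/j)$. Since $\sum_{j<r}\ln(r/j)\le r$, these theories contribute at most $4r\sqrt n$.

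For $j>r$, put $x=\ln(j/r)$ and $Z_e=\max\{W^j_u:0\le u<2^{e+1},\ u\le n\}$. Considering the epoch of last use,
$$U_j\le\sum_{e:\,2^e\le n}(1+Z_e)\,\mathbf 1\{Z_e\ge2^{e/2}x\}.$$
By (3), $\|1+Z_e\|_2\le4\cdot2^{e/2}$ and $\Pr(Z_e\ge2^{e/2}x)\le\exp(-x^2/4)$. The Cauchy–Schwarz inequality gives $\mathbb EU_j\le14\sqrt n\exp(-x^2/8)$. Finally,
$$\sum_{j>r}\exp\big(-\ln^2(j/r)/8\big)\le r\int_1^\infty\exp\big(-\ln^2(v)/8\big)\,dv,$$
and the integral is finite. ■

### Proof of Proposition 3.2

The argument combines exponential weights with the sequential test (4). The rate is the one Audibert and Bubeck [1] obtain for bandits.

Fix an epoch of length $N\le n$, and consider only its periods up to $n$. All sums and events below refer to these periods. Let $\delta=\sum_s(p_s^*-p_{r,s})$.

*The benchmark.* This is the usual estimate for exponential weights [3]. The weights (1) initially sum to one. By Hoeffding's lemma, the logarithm of their sum rises in period $s$ by at most $\bar z_s/\sqrt N+1/(8N)$. Comparing the sum with its $r$th term gives
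$$\sum_s(z_{r,s}-\bar z_s)\le\sqrt N\Big(\ln\big(r(r+1)\big)+\tfrac18\Big)\le3\sqrt{rN}.\tag{7}$$

*The cost of a round.* Over any tenure, completed or not, the sum of $\bar z_s-z_{J_s,s}$ is at most the threshold (2) plus one. Round $i$ contains at most $\min\{4^i,N\}\le\rho_i$ tenures, of distinct theories, with total length at most $N$. Its total contribution is therefore at most $4\rho_i$. Writing $a_i=\rho_i\Pr(\text{round }i\text{ begins})$, we have
$$\mathbb E\sum_s(\bar z_s-z_{J_s,s})\le4\sum_ia_i.\tag{8}$$
Only finitely many $a_i$ are nonzero.

*The number of rounds.* Let $i_0\ge0$ be least with $4^{i_0}\ge r$, so that $\rho_{i_0}\le2\sqrt{rN}$. Fix $i\ge i_0$. Let $\delta_i$ be the part of $\delta$ accumulated during the tenure of $t_r$ in round $i$, or zero if there is no such tenure.

Round $i+1$ begins only if $t_r$ is abandoned in round $i$. The conditional mean of $\bar z_s-z_{r,s}$ is at most $p_s^*-p_{r,s}$. So abandonment requires one of two events:

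- $\delta_i>\rho_iw_r$;
- the martingale part of $\sum(\bar z_s-z_{r,s})$, counted from the start of the tenure, exceeds $\rho_i4^{-i}+(\rho_i/N)L$ after some number $L$ of periods.

We have $\rho_i4^{-i}\cdot\rho_i/N=1$. By (4), the second event has probability at most $\exp(-2)<1/4$, given the history at the start of the tenure. Applying Markov's inequality to the first event, and using $\rho_{i+1}=2\rho_i$,
$$a_{i+1}\le\frac{a_i}2+\frac{2\,\mathbb E\delta_i}{w_r}.$$
Since $\sum_i\delta_i\le\delta$, summation gives $\sum_{i\ge i_0}a_i\le2\rho_{i_0}+4\,\mathbb E\delta/w_r$. Also $\sum_{i<i_0}a_i\le\rho_{i_0}$. Thus (8) is at most $24\sqrt{rN}+16\,\mathbb E\delta/w_r$.

The agent's expected regret in the epoch is
$$\mathbb E\delta+\mathbb E\sum_s(z_{r,s}-\bar z_s)+\mathbb E\sum_s(\bar z_s-z_{J_s,s})\ \le\ 27\sqrt{rN}+\frac{17\,\mathbb E\delta}{w_r}.$$
Summing over epochs, with $\sum_{2^e\le n}2^{e/2}\le3.5\sqrt n$, gives the result. ■

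### Proof of Proposition 4.1

Since $R_n$ is nonnegative and nondecreasing, the condition
$$\sum_e2^{-e}\,\mathbb ER_{2^e}<\infty$$
implies that $R_n/n\to0$ almost surely. By Proposition 3 with $r=\kappa(2^e)$, the condition holds for the penalized fit rule when $\alpha<1/2$, and for the tenure rule when $\alpha<1$.

For general $\beta$, run the stability relation afresh in each epoch $e\ge1$. Use horizon $2^e$, take $k=\lceil2^{\beta e}\rceil$, and apply it to the scores earned within the epoch. This requires one additional date, so $|A_s|=O(s^\beta)$.

Conditional on any history of positive probability before the epoch, a theory of rank $O(2^{\alpha e})$ is sound throughout the epoch. By Proposition 2, expected regret in the epoch is
$$O\Big(\sqrt e\,\big(2^{e(\alpha+(1-\beta)/2)}+2^{e(1+\alpha)/2}\big)\Big).$$
Both $\alpha+(1-\beta)/2$ and $(1+\alpha)/2$ are less than 1, and the condition follows. ■

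### Proof of Proposition 4.2

Choose $\theta\in(0,1)$ with $\theta<2\alpha-1-\beta$. Let $B_0,B_1,\dots$ be consecutive intervals of ranks, starting from 1, with $|B_e|=\lceil2^{\alpha e}\rceil$. Let the deadline $n_e=2^{e+1}-1$ be the last period of epoch $e$. For every $I$, and every $n$ in epoch $e$,
$$\kappa(n)\le I_e\le\sum_{e'\le e}|B_{e'}|=O(n^\alpha).$$

In epoch $e$, let the tosses be the multiples of $q_e=2^{\lfloor\theta e\rfloor}$, and let the other periods be tests. Each $q_{e'}$ with $e'\le e$ divides $q_e$. So every positive multiple of $q_e$ up to $n_e$ is a toss, and
$$1+g(u,b)\ge\frac{b-u+1}{q_e}\qquad\text{for }u\le b\le n_e.$$

Fix a test $s$ in epoch $e$. The dates in $A_s\cup\{s\}$ divide $(0,s]$ into $|A_s|+1$ intervals. One of length $L$ contributes at most
$$\sum_{v=1}^L\sqrt{q_e/v}\le2\sqrt{q_eL}$$
to the sum in Lemma 1. By the Cauchy–Schwarz inequality,
$$\Pr(\mathcal X_s)\le\frac{2\sqrt{q_e(|A_s|+1)\,s}}{2^{\alpha e}}=O(2^{-\eta e}),\qquad\eta=\alpha-\frac{1+\beta+\theta}2>0.$$

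Let $V_e$ count the periods $s$ of epoch $e$ that are tosses, or are tests at which $\mathcal X_s$ occurs. Then
$$2^{-e}\,\mathbb EV_e=O(2^{-\theta e}+2^{-\eta e}).$$
Hence $\sum_e2^{-e}V_e<\infty$ almost surely, under the joint law of $I$ and the outcomes. By Fubini's theorem, there is a fixed $I$ for which this holds for almost every sequence of outcomes.

In the environment defined by this $I$, the periods counted by the $V_e$ almost surely have density zero. In every other period $p_s^*=1$ and, by Lemma 1, $p_{J_s,s}=0$. ■

## References

[1] Jean-Yves Audibert and Sébastien Bubeck. Minimax policies for adversarial and stochastic bandits. In *Conference on Learning Theory*, 2009.

[2] Peter Auer, Nicolò Cesa-Bianchi, Yoav Freund, and Robert E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

[3] Nicolò Cesa-Bianchi and Gábor Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

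[4] Daniela Pucci de Farias and Nimrod Megiddo. Combining expert advice in reactive environments. *Journal of the ACM*, 53(5):762–799, 2006.

[5] Dean P. Foster and H. Peyton Young. Gaming performance fees by portfolio managers. *Quarterly Journal of Economics*, 125(4):1435–1458, 2010.

[6] Raffaella Giacomini and Barbara Rossi. Forecast comparisons in unstable environments. *Journal of Applied Econometrics*, 25(4):595–620, 2010.

[7] Itzhak Gilboa and Larry Samuelson. Preferring simplicity. Working Paper 4-09, Foerder Institute for Economic Research, 2009.

[8] Itzhak Gilboa and Larry Samuelson. Subjectivity in inductive inference. *Theoretical Economics*, 7(2):183–215, 2012.

[9] Itzhak Gilboa and David Schmeidler. Simplicity and likelihood: An axiomatic approach. *Journal of Economic Theory*, 145:1757–1775, 2010.

[10] Qian Li, Xinyu Mao, Shang-Hua Teng, and Guangxu Yang. Prediction under imperfect compression: A theory of approximate MDL. arXiv:2606.04834, 2026.

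[11] Torgny Lindvall. *Lectures on the Coupling Method*. Wiley, 1992.

[12] Zhou Lu. When is inductive inference possible? In *Advances in Neural Information Processing Systems*, 2024.

[13] Jan Poland and Marcus Hutter. Asymptotics of discrete MDL for online prediction. *IEEE Transactions on Information Theory*, 51(11):3780–3795, 2005. Numbering as in arXiv:cs/0506022.

[14] Herbert Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41(5):1397–1409, 1970.

[15] Gerhard Schurz. The meta-inductivist's winning strategy in the prediction game: A new approach to Hume's problem. *Philosophy of Science*, 75(3):278–305, 2008.

[16] Julian Zimmert and Yevgeny Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 22(28):1–49, 2021.
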